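\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\trf}{\mathcal{G}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\nbr}{\mathcal{N}}
\newcommand{\cls}{\mathcal{A}}
\newcommand{\ring}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}

\title{Topology Learning in Positively Coupled Radial Systems with Correlated Corruption:\\ Three Hops from the Leaves Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that share a clock, a communication channel or a source of interference make dependent errors. The existing guarantee for learning a radial dynamical system from unreliable data requires corruptions that are independent, at least three hops from each other, and at least three hops from every leaf. In this article we determine how far that guarantee extends for systems whose links have positive static gains. The first two requirements can be removed. Suppose an unknown set of sensors applies unknown nonzero filters and adds noise that is uncorrelated with the states but arbitrarily correlated across sensors. If these sensors are at least three hops from every leaf, the exact power spectrum determines the tree and the set of noisy sensors. In the same model, three cannot be replaced by two. For infinitely many $N$ we construct $N/16$ first-order diffusive systems on $N$ nodes, with corrupt nodes at least two hops from the leaves, whose trees are pairwise edge-disjoint and whose data have the same Gaussian law. On one of them, any given algorithm finds fewer than $16$ of the $N-1$ edges on average, even from an infinite record.
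\end{abstract}

\section{Introduction}
Power distribution grids, thermal networks and consensus systems consist of agents that influence one another in both directions, often along the edges of a tree. Their operators can rarely run experiments, so the tree has to be inferred from recorded fluctuations. The record is only as good as the sensors. It is therefore useful to know which sensors must be reliable, and how badly the others may behave.

With perfect measurements, the inverse power spectral density (PSD) of a linear time-invariant network reveals its moral graph \cite{MatSal12}. The two-hop edges of that graph can be removed by separation tests in radial systems \cite{Tal17}, and by phase tests in flow networks \cite{Tal20}. Well-separated hidden nodes are treated in \cite{Tal18}. Delays, packet drops and noise create further spurious edges, which are characterized in \cite{SLS21}.

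The closest work is that of Subramanian, Deka, Talukdar, Lamperski and Salapaka \cite{source}. Excluding degenerate parameters, they locate the corrupt nodes and recover the tree under three conditions:
\begin{itemize}
\item[C0)] different nodes are corrupted independently;
\item[C1)] no corrupt node is within two hops of a leaf;
\item[C2)] no two corrupt nodes are within two hops of each other.
\end{itemize}
Independent measurement errors also underlie the identifiability results for static Gaussian graphical models \cite{Kat19,Zahin} and for linear causal models \cite{Yang}. Correlation is allowed in \cite{Veedu}, but there it enters through the inputs of the network.

Dependence changes the nature of the problem. Independent noise alters only the diagonal of the PSD. Shared noise alters every entry between two corrupt nodes, and can imprint a fictitious network on them. The entries involving reliable nodes remain informative, but the learner does not know which nodes those are.

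\textit{Our contribution:} We consider radial systems whose links have positive static gains. Corrupt sensors apply nonzero filters and add noise that is uncorrelated with the states, with arbitrary correlation across sensors. We show that C1 alone suffices to recover the tree (Theorem~\ref{thm:main}) and to locate the noisy sensors (Theorem~\ref{thm:detect}), with no exceptional parameter values. A chain of any length thus needs only six reliable sensors, three at each end, whose identities need not be known. We then show that the constant in C1 is optimal in this model (Theorem~\ref{thm:lower}). When corruption may come within two hops of the leaves, the number of edges that can be recovered in the worst case drops from $N-1$ to fewer than $16$.

Positivity is a hypothesis that \cite{source} does not state, although it is standard for physical flow networks \cite{Tal18}. The lower bound uses dependent noise and non-causal filters, and makes no claim about independent corruption. Our recovery results, like those of \cite{source}, assume exact spectra.

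Section~\ref{sec:prelim} sets up the system and Section~\ref{sec:uncertain} the corruption model. Section~\ref{sec:learn} contains the recovery results, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:conclude} concludes. The construction behind the lower bound is in the appendix.

\subsection*{Notation}
\noindent Spectra and frequency responses are functions of $\omega$, with $z=e^{\mathrm{i}\omega}$.\\
$M^*$ is the conjugate transpose of $M$, and $\overline M$ its entrywise conjugate.\\
$M[P,Q]$ is the submatrix with rows $P$ and columns $Q$, and $M_R=M[R,R]$.\\
$\delta_i$ is the $i$th coordinate vector.\\
The support of a vector is the set of its nonzero positions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Generative Model}
Let $\tree$ be a tree on a set $V$ of $N\ge3$ nodes. The states obey
\begin{equation}\label{eq:model}
x=\trf x+e,
\end{equation}
where $\trf_{ij}\not\equiv0$ exactly when $i-j$ is an edge of $\tree$. The inputs $e_i$ are real, zero-mean, wide-sense stationary and mutually uncorrelated, with PSD $\Phi_e=\operatorname{diag}(\phi_i)$. The matrix $L=I-\trf$ is invertible at every frequency. All spectra and frequency responses are taken to be real-analytic in $\omega$. This includes rational functions of $z$ without poles on the unit circle.

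\begin{definition}[Positively Coupled System]
The radial system \eqref{eq:model} is \emph{positively coupled} if, at $\omega=0$, we have $\trf_{ij}>0$ for all neighbors $i,j$, the spectral radius of $\trf$ is below one, and every $\phi_i$ is positive.
\end{definition}

The main example is a stable discretization of
\begin{equation}\label{eq:diffusive}
\sum_{m\ge1}a_{m,i}\frac{d^mx_i}{dt^m}=\sum_j b_{ij}(x_j-x_i)-\gamma_ix_i+w_i,
\end{equation}
with $b_{ij}>0$ on the edges, leakage $\gamma_i\ge0$ that is not zero everywhere, and forcing with positive power at $\omega=0$. Here $\trf_{ij}(0)=b_{ij}/(\gamma_i+\sum_kb_{ik})$, so $\trf(0)$ is irreducible and substochastic with a deficient row. Without any leakage, $L(0)$ would be singular.

All systems below are positively coupled. For every connected $R\subseteq V$, the Neumann series gives
\begin{equation}\label{eq:pos}
L_R(0)^{-1}=\sum_{m\ge0}\trf_R(0)^m>0\quad\text{entrywise}.
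\end{equation}

\subsection{Graphical Representation}
Let $\nbr[i]$ consist of $i$ and its neighbors. The unique neighbor of a leaf $a$ is denoted by $\hat a$. A \emph{star} is a tree with exactly one non-leaf node.

\begin{definition}[Fringe]
For $r=1,2$, the set $F_r$ consists of the nodes at most $r$ hops from some leaf.
\end{definition}

\subsection{Structure of the Inverse Power Spectrum}
Write $\Phi=L^{-1}\Phi_eL^{-*}$ for the PSD of $x$, and $K=\Phi^{-1}=L^*\Phi_e^{-1}L$ wherever $\Phi_e$ is invertible. As in \cite{MatSal12}, for $i\ne j$,
\begin{equation}\label{eq:K}
K_{ij}=\begin{cases}
-\trf_{ij}/\phi_i-\overline{\trf_{ji}}/\phi_j,& i-j\text{ in }\tree,\\
\overline{\trf_{ki}}\,\trf_{kj}/\phi_k,& i-k-j\text{ in }\tree,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
At $\omega=0$ the first expression is negative and the second is positive.

\section{Uncertainty Description}\label{sec:uncertain}
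\subsection{Dependent Perturbation Models}
\begin{definition}[Correlated Corruption]\label{def:corrupt}
A \emph{correlated corruption} on $Y\subseteq V$ produces the data
\[
u=Hx+v,\qquad H=\operatorname{diag}(h_i).
\]
The filters $h_i\not\equiv0$ may be non-causal. The zero-mean wide-sense stationary process $v$ is uncorrelated with $x$ at all lags. For $i\notin Y$ we have $h_i=1$ and $v_i=0$.
\end{definition}

The learner knows none of $Y$, $H$ and the PSD $D$ of $v$. Some condition such as $h_i\not\equiv0$ is unavoidable, since two sensors that report pure noise can be exchanged. The following mechanisms fit the definition whenever the resulting $h_i$ and $D$ are analytic and $h_i\not\equiv0$.

\subsubsection*{Shared Delays, Drops and Noise}
Let
\[
u_i[t]=\sum_\tau k_i[t,\tau]x_i[t-\tau]+n_i[t],
\]
where the coefficients and the zero-mean noises of all sensors are jointly stationary and independent of $x$. Then $\mathbb E[u_i\mid x]=h_ix_i$, where $h_i$ has impulse response $\mathbb E\,k_i[t,\tau]$, and the remainder is uncorrelated with $x$. This covers the three perturbation models of \cite{source}, now with common clock errors and simultaneous losses allowed.

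\subsubsection*{Nonlinear Sensors}
Let $x$ be Gaussian. Let $u_i$ be a centered, square-integrable, time-invariant function of $x_i[\cdot]$ and of a shared stationary process $n$ independent of $x$. Take $h_ix_i$ to be the projection of $u_i$ on the closed linear span of $x_i[\cdot]$. Any $x_j[\tau]$ is an element of that span plus a residual independent of $(x_i,n)$, so it is uncorrelated with $v_i=u_i-h_ix_i$. This is Bussgang's argument \cite{Bussgang}. Even deterministic quantizers can produce a non-diagonal $D$.

\subsection{Corruption of Power Spectra}
The PSD of the data is
\begin{equation}\label{eq:Phiu}
\Phi_u=H\Phi H^*+D,
\end{equation}
where $D$ is positive semidefinite and vanishes outside $Y\times Y$. In particular,
\begin{equation}\label{eq:cleancol}
(\Phi_u)_{ia}=h_i\Phi_{ia}\qquad(i\in V,\ a\notin Y).
\end{equation}
We write $J=\Phi_u^{-1}$. The $Y\times Y$ block of $J$ can be dense however far apart the corrupt nodes are, so the perturbed graph of \cite{SLS21,source} no longer describes its support.

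\section{Exact Topology Learning}\label{sec:learn}
We first find one leaf, and then use it to sort the other nodes. Only condition C1 is retained.

\begin{assumption}\label{as:depth}
Every corrupt node is at least three hops from every leaf, that is, $Y\cap F_2=\emptyset$.
\end{assumption}

\subsection{Properties at Low Frequency}
The next two lemmas concern the uncorrupted system. The first is an analogue of the growth of the Elmore delay \cite{Elmore} along an RC tree.

\begin{lemma}\label{lem:order}
Let $\omega=0$, let $U=L^{-1}$, and let $a$ be a leaf. Both $\Phi_{ia}/U_{ia}$ and $\Phi_{i\hat a}/\Phi_{ia}$ increase strictly as $i$ moves along any path that starts at $a$.
\end{lemma}
\begin{proof}
By \eqref{eq:pos}, all entries of $U$ and $\Phi$ are positive. Root the tree at $a$. Let $j$ be a child of $i$ and let $R$ be the subtree rooted at $j$. Solving the rows $R$ of $LU=I$ gives
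\[
U_{jk}=\mu U_{ik}+\begin{cases}(L_R^{-1})_{jk},&k\in R,\\0,&k\notin R,\end{cases}
\]
where $\mu=(L_R^{-1})_{jj}\trf_{ji}>0$. Hence $U_{ja}=\mu U_{ia}$, whereas
\[
\Phi_{ja}=\mu\Phi_{ia}+\sum_{k\in R}(L_R^{-1})_{jk}\phi_kU_{ak}>\mu\Phi_{ia}.
\]
This proves the first claim. The $(i,a)$ entry of $\Phi L^T=U\Phi_e$ reads $\Phi_{ia}-\trf_{a\hat a}\Phi_{i\hat a}=U_{ia}\phi_a$. Therefore
\[
\frac{\Phi_{i\hat a}}{\Phi_{ia}}=\frac1{\trf_{a\hat a}}\Big(1-\phi_a\frac{U_{ia}}{\Phi_{ia}}\Big),
\]
and the second claim follows from the first.
\end{proof}

The second lemma is what prevents corrupt nodes from imitating a leaf. It counts sign changes, in the spirit of oscillation theory \cite{GK}.

\begin{lemma}\label{lem:four}
Let $\omega=0$ and let $y\ne0$ be a real vector. Then $Ky$ has at least four nonzero entries in each of the following cases:
\begin{itemize}
\item[(a)] $y$ vanishes on $F_1$;
\item[(b)] $\tree$ is not a star, and $y$ vanishes on $F_2\setminus\{\hat a\}$ for some leaf $a$.
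\end{itemize}
\end{lemma}
\begin{proof}
Put $g=\Phi_e^{-1}Ly$ and $f=Ky=L^Tg$. A \emph{sign domain} is a connected component of $\{g>0\}$ or of $\{g<0\}$. We use two observations.

(O1) Every sign domain contains a node with $f\neq0$. Indeed, let $R$ be a component of $\{g>0\}$. The nodes adjacent to $R$ have $g\le0$, so $L_R^Tg_R\le f_R$. By \eqref{eq:pos}, $0<g_R\le(L_R^T)^{-1}f_R$, and thus $f_R\ne0$. Negative domains are handled by changing signs.

(O2) If $g_s=0$ and exactly one neighbor $i$ of $s$ has $g_i\ne0$, then $f_s=-\trf_{is}g_i\ne0$.

\emph{Case (a).} The vector $g$ is nonzero and vanishes at every leaf. Since $y=L^{-1}\Phi_eg$ has a zero entry and $L^{-1}>0$, the vector $g$ takes both signs. So (O1) gives two nodes with $f\ne0$ in the support of $g$. Next take two nodes of that support at maximal distance. Neither is a leaf, so each has a neighbor off the path that joins them. These two neighbors are distinct and lie outside the support of $g$. By maximality, (O2) applies to both.

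\emph{Case (b).} By (a) we may assume $y_{\hat a}=1$. All neighbors of $\hat a$ are in $F_2$, so $g_a<0<g_{\hat a}$. As $\tree$ is not a star, $\hat a$ has a non-leaf neighbor $c$. Let $R$ be the component of $\tree-\hat a$ containing $c$. Then
\[
L_Ry_R=(\Phi_eg)_R+\trf_{c\hat a}\delta_c .
\]
If $g_R\ge0$, then \eqref{eq:pos} would give $y_c>0$, which is false. So $g$ has a negative domain inside $R$. The set $\{a\}$ and the domain of $\hat a$ are two further domains, and (O1) gives three nodes with $f\ne0$ in the support of $g$. Finally, $g$ vanishes at the leaves of $\tree$ that lie in $R$. A node of $R$ with $g\ne0$ that is farthest from $\hat a$ therefore has a neighbor still farther away. By (O2), this neighbor is a fourth node with $f\ne0$.
\end{proof}

\begin{definition}[Admissible Frequency]
A frequency is \emph{admissible} if no $h_i$ or $\phi_i$ vanishes there and the following hold.
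\begin{itemize}
\item[P1)] $\re K_{ij}<0$ for neighbors, and $\re K_{ij}>0$ for two-hop neighbors.
\item[P2)] The conclusion of Lemma~\ref{lem:four} holds for complex $y$.
\item[P3)] $\Phi$ has no zero entry, and for each leaf $a$ the quantity $\re(\Phi_{i\hat a}/\Phi_{ia})$ increases strictly along paths starting at $a$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:adm}
Every sufficiently small $\omega>0$ is admissible. So is $\omega=0$ if no $h_i(0)$ is zero.
\end{proposition}
\begin{proof}
Since $y=\Phi Ky$, property P2 says that $\Phi[Z,P]$ has rank three for every three-element set $P$ and every vanishing set $Z$ in Lemma~\ref{lem:four}. Thus P1--P3 are finitely many open conditions. They hold at $\omega=0$ by \eqref{eq:K} and Lemmas~\ref{lem:order} and~\ref{lem:four}. The zeros of each $h_i$ are isolated, and $\phi_i(0)>0$.
\end{proof}

For the rest of this section fix an admissible frequency. There $\Phi_u$ and $J$ are positive definite.

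\subsection{Leaf Detection}
\begin{proposition}\label{prop:local}
Let $r\in V$. If $y$ vanishes on $F_2\setminus\{r\}$ and $Ky$ is supported within two hops of $r$, then $y$ is a multiple of $\delta_r$. The same holds with $K$ replaced by any matrix with the same support.
\end{proposition}
\begin{proof}
Otherwise, root the tree at $r$ and take a deepest node $i\ne r$ with $y_i\ne0$. Since $i\notin F_2$, it has a grandchild $s$. Every node other than $i$ within two hops of $s$ is deeper than $i$. Hence $(Ky)_s=K_{si}y_i\ne0$ by P1. But $s$ is at least three hops from $r$.
\end{proof}

\begin{definition}[Leaf Test]
The \emph{pattern} of a node $a$ is the pair of sets
\[
P_a=\{i:J_{ia}\ne0\},\qquad Q_a=\{i:\re J_{ia}<0\}.
\]
Let $\cls_a$ be the set of nodes with the same pattern as $a$. The node $a$ \emph{passes} if $|Q_a|=1$ and $|P_a|\le|\cls_a|+2$.
\end{definition}

\begin{lemma}\label{lem:leaf}
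Under Assumption~\ref{as:depth}, every leaf $a$ has the pattern $(\nbr[\hat a],\{\hat a\})$. At least one node passes the leaf test, and every node that passes is a leaf.
\end{lemma}
\begin{proof}
For a leaf $a$, the vector $K\delta_a$ has support $\nbr[\hat a]\subseteq F_2$. It is therefore fixed by $H^*$ and annihilated by $D$. By \eqref{eq:Phiu}, $\Phi_uK\delta_a=H\delta_a=\delta_a$. So $J\delta_a=K\delta_a$, and P1 gives the pattern.

Let $a$ be an end of a longest path. At most one neighbor of $\hat a$ is not a leaf, and the leaves adjacent to $\hat a$ share one pattern. Hence $a$ passes.

Conversely, suppose $a$ passes. If $\tree$ is a star, then $J=K$ and the center has $|Q|=N-1\ge2$, so $a$ is a leaf. Assume that $\tree$ is not a star, and write $P,Q,\cls$ for $P_a,Q_a,\cls_a$. The diagonal of $J$ is positive, so $\cls\subseteq P\setminus Q$. For a nonzero vector $\alpha$ supported on $\cls$, put $y=\Phi H^*J\alpha\ne0$. The matrices $\Phi H^*$ and $\Phi_u$ have the same rows on $F_2$. Consequently
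\begin{equation}\label{eq:y}
y=\alpha\text{ on }F_2,\qquad Ky=H^*J\alpha\text{ is supported in }P.
\end{equation}

\emph{$\cls$ is disjoint from $F_1$:} Choose $\alpha\ne0$ so that $J\alpha$ vanishes at $|\cls|-1$ nodes of $P$. Then $Ky$ has at most three nonzero entries, while $y$ vanishes on $F_1$. This contradicts P2.

\emph{$\cls$ contains $\hat\ell$ for a leaf $\ell$:} Since $J$ is Hermitian and $Q_\ell=\{\hat\ell\}$, we get $Q=\{\ell\}$. Every $i\in\cls$ then has $\re J_{i\ell}<0$, so $\cls=\{\hat\ell\}$ and $|P|\le3$. With $\alpha=\delta_{\hat\ell}$, the vector $y$ vanishes on $F_2\setminus\{\hat\ell\}$. Again \eqref{eq:y} contradicts P2.

\emph{$\cls$ contains a leaf $\ell$:} Then $P=\nbr[\hat\ell]$ and $Q=\{\hat\ell\}$, so $a$ is a neighbor of $\hat\ell$. Take $\alpha=\delta_a$. Since $P$ lies within two hops of $a$, Proposition~\ref{prop:local} gives $y=\delta_a$. By P1 and \eqref{eq:y}, every neighbor of $a$ lies in $\nbr[\hat\ell]$. In a tree this leaves $\hat\ell$ as the only neighbor, so $a$ is a leaf.
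\end{proof}

\subsection{Sort and Attach Algorithm}
Once a node $a$ is known to be a leaf, $\hat a$ is read from $Q_a$. We can then compute
\begin{equation}\label{eq:rho}
\rho_a(i)=\re\frac{(\Phi_u)_{i\hat a}}{(\Phi_u)_{ia}}=\re\frac{\Phi_{i\hat a}}{\Phi_{ia}}.
\end{equation}
The second equality follows from \eqref{eq:cleancol}: the noise does not enter, and the filter $h_i$ cancels. Algorithm~\ref{alg:sort} assembles the tree from these scores.

\begin{algorithm}
\caption{Exact Topology Learning: \emph{Sort and Attach}}\label{alg:sort}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\Phi_u$ at one admissible frequency.
\Statex \textbf{Output:} A parent for every node except the root.
\State Compute $J$ and all patterns.
\State Choose as root a node $a_0$ that passes the leaf test.
\ForAll{$i\ne a_0$, in order of decreasing $\rho_{a_0}(i)$}
\State $R\gets$ $i$ and its descendants attached so far
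\If{$R=\{i\}$}
\State $\operatorname{parent}(i)\gets$ the element of $Q_i$
\Else
\State Choose $a\in R$ with no children.
\State $\operatorname{parent}(i)\gets\arg\min_{j\notin R}\rho_a(j)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a positively coupled radial system with a correlated corruption satisfying Assumption~\ref{as:depth}. For every sufficiently small $\omega>0$, Algorithm~\ref{alg:sort} applied to $\Phi_u(\omega)$ returns $\tree$ in $O(N^3)$ arithmetic operations. One may use $\omega=0$ if no $h_i(0)$ is zero. In particular, two such models with the same $\Phi_u$ have the same tree.
\end{theorem}
\begin{proof}
The frequency is admissible by Proposition~\ref{prop:adm}, and $a_0$ is a leaf by Lemma~\ref{lem:leaf}. Root $\tree$ at $a_0$. By P3 and \eqref{eq:rho}, each node is processed after all its descendants. Suppose all nodes processed before $i$ received their true parents. Then $R$ is the true subtree rooted at $i$.

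If $R=\{i\}$, then $i$ is a leaf, and Lemma~\ref{lem:leaf} shows that its parent is assigned correctly. Otherwise the chosen node $a$ is a true leaf. Every path from $a$ to a node outside $R$ contains the parent of $i$. By P3, that parent is the unique minimizer of $\rho_a$ outside $R$. This completes the induction.

Inverting $\Phi_u$ and comparing the patterns takes $O(N^3)$ operations, and the loop takes $O(N^2)$. For the last statement, use a frequency admissible for both models.
\end{proof}

\subsection{Corruption Detection}
A noiseless sensor with a wrong positive gain cannot be detected, because the gain can be absorbed into the state. Sensors that add noise can be detected.

\begin{theorem}\label{thm:detect}
Two models that satisfy the hypotheses of Theorem~\ref{thm:main} and have the same $\Phi_u$ also have the same $D$. In particular, $\Phi_u$ determines the set of nodes with $v_i\ne0$.
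\end{theorem}
\begin{proof}
The trees coincide by Theorem~\ref{thm:main}. Fix a frequency admissible for both models, and let $\Psi$ and $\widetilde\Psi$ be their matrices $H\Phi H^*$. The inverses of both have the support of $K$. Both agree with $\Phi_u$ in the rows and columns indexed by $F_2$.

Put $Z=\Psi\widetilde\Psi^{-1}$. Its rows indexed by $F_2$ are those of the identity. Hence $y=Z\delta_r$ vanishes on $F_2\setminus\{r\}$, and $\Psi^{-1}y=\widetilde\Psi^{-1}\delta_r$ is supported within two hops of $r$. By Proposition~\ref{prop:local}, $Z$ is diagonal.

For a leaf $a$, the columns $\Psi\delta_a$ and $\widetilde\Psi\delta_a$ are equal, and by P3 they have no zero entry. So $\Psi=Z\widetilde\Psi$ forces $Z=I$. The two noise spectra thus agree for all small $\omega>0$, and by analyticity everywhere.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We now weaken Assumption~\ref{as:depth} by one hop. Leaves and their neighbors stay reliable, so the scores \eqref{eq:rho} remain valid. On a chain, a learner who was told one leaf and its neighbor would still recover everything. The next theorem shows that these nodes cannot be recognized.

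\begin{theorem}\label{thm:lower}
Let $k\ge4$ be a power of two and let $N=16k$. There are $k$ positively coupled radial systems on the same $N$ nodes, each with a correlated corruption, with the following properties.
\begin{enumerate}
\item Each is the backward-difference discretization of a first-order system \eqref{eq:diffusive} with $b_{ij}=b_{ji}$ and colored Gaussian forcing. All spectra and filters are rational, and no $h_i$ vanishes at any frequency.
\item Every corrupt node is at least two hops from every leaf.
\item The $k$ trees are chains, and no two share an edge. The $k$ sets of reliable nodes are pairwise disjoint.
\item The process $u$ has the same Gaussian law in all $k$ models.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Its idea is as follows. In one model, four nodes form the reliable ends of the chain and four others lie in the interior. In another model the two groups trade places. Shared noise can disguise everything except the cross-spectrum between the groups, which both models prescribe up to the unknown filters. We design a chain in which this $4\times4$ block, after filtering, is real and symmetric at every frequency. It then does not reveal which group is at the ends.

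\begin{corollary}
Let an algorithm observe the whole process $u$ and output a tree, possibly at random. In one of the models of Theorem~\ref{thm:lower}, the expected number of true edges in its output is less than $16$.
\end{corollary}
\begin{proof}
The output has the same law in all $k$ models. Each of its $N-1$ edges lies in at most one of the $k$ trees. So the $k$ expectations sum to at most $N-1<16k$.
\end{proof}

\begin{remark}
The construction uses a large discretization step in order to keep all functions rational. For any step, or for a stable forward-difference scheme, it still works near $\omega=0$. Multiply the corrections $\Theta$ in the appendix by an even smooth cutoff equal to one near zero. Multiply the filters $\kappa_i$ by a second such cutoff, supported where the first equals one. Properties 2--4 then hold with smooth low-pass filters and $h_i(0)\ne0$. Recovery at $\omega=0$ in Theorem~\ref{thm:main} does not use analyticity, so three hops is also the threshold for such filters.
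\end{remark}

\section{Conclusion}\label{sec:conclude}
For positively coupled radial systems, neither independence of the corruptions nor separation between corrupt nodes is needed for exact topology learning. Under correlated corruption, a distance of three hops from the leaves suffices to determine the tree and the noisy sensors. At two hops, linearly many edge-disjoint trees can explain the same data. We leave open whether the recovery result extends to couplings of mixed sign, and whether two hops suffice when the filters are causal or the forcing is white.

\section*{Appendix: Proof of Theorem \ref{thm:lower}}
\emph{A Symmetric Chain:}
Number the positions of a chain $1,\dots,N$, and write $i'=N+1-i$ for the mirror image of $i$. Choose coordinates
\[
1=t_0>t_1>\dots>t_{N/2}>0,\qquad t_{i'}=-t_i,
\]
and capacities $c_i=c_{i'}>0$. Set $C=\operatorname{diag}(c_i)$ and $b_i=1/(t_i-t_{i+1})$ for $0\le i\le N$. The dynamics are
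\[
c_i\dot x_i=b_{i-1}(x_{i-1}-x_i)+b_i(x_{i+1}-x_i)+w_i,
\]
with $x_0=x_{N+1}=0$. This is \eqref{eq:diffusive} with leakage at the two ends.

Replacing the derivative by a complex variable $s$ gives $\Lambda x=w$. The matrix $\Lambda$ is symmetric and tridiagonal, with
\[
\Lambda_{ii}=S_i=c_is+b_{i-1}+b_i,\qquad\Lambda_{i,i+1}=-b_i.
\]
Let $\Gamma=\Lambda^{-1}$. Direct substitution shows that
\begin{equation}\label{eq:green}
\Gamma_{ij}\big|_{s=0}=\tfrac12(1-t_i)(1+t_j)\qquad(i\le j).
\end{equation}
Put $M=\Gamma C\overline\Gamma$, $X=\re\Gamma$ and $\nu=(s-\bar s)/2$. From $\overline\Gamma-\Gamma=\Gamma(\Lambda-\overline\Lambda)\overline\Gamma=2\nu M$ we see that $M$ is real and symmetric, and that
\begin{equation}\label{eq:fd}
\overline\Gamma=X+\nu M.
\end{equation}
This is the classical relation between thermal noise and dissipation \cite{Twiss}.

Let $\ring$ be the ring of rational functions of $s$ and $\bar s$ with real coefficients and with denominators that do not vanish at $s=0$. It contains $\nu$ and all entries of $\Gamma$, $M$ and $X$.

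For $0\le r<k$, \emph{cell} $r$ consists of the positions $8r+1,\dots,8r+8$. These cells cover the left half of the chain. In each cell $r\ge1$ we mark the positions $p=8r+1$ and $q=8r+5$. The reliable positions will be $O=(1,2,N-1,N)$.

\begin{lemma}\label{lem:balance}
The coordinates and capacities can be chosen so that, at $s=0$ and in every cell $r\ge1$,
\begin{equation}\label{eq:balance}
M_{p2}M_{qN}-M_{p,N-1}M_{q1}=0.
\end{equation}
\end{lemma}
\begin{proof}
Take $c_1=c_N=1$ and $c_i=\eta$ otherwise. By \eqref{eq:green}, the left side of \eqref{eq:balance} is a polynomial in $\eta$ and the coordinates. For $\eta=0$ we have $M_{ij}=\frac12(1-t_1)^2(1+t_it_j)$, so this polynomial reduces to
\[
\tfrac12(1-t_1)^4(t_pt_2-t_qt_1).
\]
It vanishes in every cell when $t_1=1/2$ and $t_i=2^{-i-3}$ for $2\le i\le N/2$. The Jacobian of these $k-1$ expressions with respect to the $k-1$ coordinates $t_q$ is diagonal and invertible. The implicit function theorem gives a nearby solution for small $\eta>0$, and its coordinates are still strictly ordered.
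\end{proof}

Fix such a chain.

\emph{Changing the Cross-Spectra of One Node:}
To extend \eqref{eq:balance} to all frequencies we color the forcing. The next lemma does so inside a window, in a way that cannot be seen from outside it.

\begin{lemma}\label{lem:window}
Let $4\le l\le N-3$ and $W=\{l-3,\dots,l+3\}$. Let $\epsilon\in\ring$ be real-valued, and put $\sigma=\epsilon/(1-\nu\epsilon)$. There is a diagonal matrix $\Theta$ supported on $W$, whose entries are $\epsilon$ times real-valued elements of $\ring$, such that for all $i,j\notin W$,
\[
(\Gamma\Theta\overline\Gamma)_{ij}=0,\qquad
(\Gamma\Theta\overline\Gamma)_{lj}=\sigma\overline{\Gamma_{lj}}.
\]
\end{lemma}
\begin{proof}
Call a sequence $y$ on $W$ \emph{free} if
\[
S_iy_i=b_{i-1}y_{i-1}+b_iy_{i+1}\qquad(|i-l|\le2).
\]
The free sequences have a basis $\chi,\psi$ defined by
\[
\chi_l=1,\quad\chi_{l+1}=0,\qquad\psi_l=0,\quad\psi_{l+1}=1/b_l.
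\]
Their entries are polynomials in $s$. At $s=0$ we have $\psi_i=t_l-t_i$, so $\zeta_i=\chi_i/\psi_i$ belongs to $\ring$ for $i\ne l$.

The Wronskian $b_i(\chi_i\psi_{i+1}-\chi_{i+1}\psi_i)$ is independent of $i$ and equals one. Hence $\zeta_i-\zeta_{i+1}=1/(b_i\psi_i\psi_{i+1})$ on either side of $l$, and these differences are invertible in $\ring$. The recurrence gives
\[
\Pi_\pm:=\frac{\zeta_{l\pm1}-\zeta_{l\pm2}}{\zeta_{l\pm2}-\zeta_{l\pm3}}
=\frac{S_{l\pm1}S_{l\pm2}}{\Lambda_{l\pm1,l\pm2}^2}-1.
\]
Each $\Pi_\pm$ is a real polynomial in $s$ with positive derivative at zero.

For $\Pi=\Pi_\pm$, every $f\in\ring$ can be written as $\alpha\Pi+\beta$ with real-valued $\alpha,\beta\in\ring$. Indeed, take
\[
\alpha=\frac{f-\bar f}{\Pi-\overline\Pi},\qquad\beta=f-\alpha\Pi.
\]
Both differences are divisible by $s-\bar s$ in $\ring$, and $(\Pi-\overline\Pi)/(s-\bar s)$ does not vanish at zero.

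For each sign, apply this decomposition to
\[
f=\frac{\mp1}{(1+\nu\epsilon)(\zeta_{l\pm2}-\zeta_{l\pm3})},
\]
and set $(m_{l\pm1},m_{l\pm2},m_{l\pm3})=\epsilon\,(\alpha,\beta-\alpha,-\beta)$. The $m_i$ are real-valued. Since $\bar\sigma=\epsilon/(1+\nu\epsilon)$, they satisfy
\begin{equation}\label{eq:moments}
\begin{gathered}
\sum_{i>l}m_i=\sum_{i<l}m_i=0,\\
\sum_{i>l}m_i\overline{\zeta_i}=-\sigma,\qquad\sum_{i<l}m_i\overline{\zeta_i}=\sigma.
\end{gathered}
\end{equation}
Define the diagonal entries of $\Theta$ on $W$ by
\[
\theta_i=\frac{m_i}{|\psi_i|^2}\quad(i\ne l),\qquad
\theta_l=-\sum_{i\ne l}\theta_i|\chi_i|^2.
\]

Consider the Hermitian form $\langle y,\tilde y\rangle=\sum_{i\in W}\theta_iy_i\overline{\tilde y_i}$. By \eqref{eq:moments} and the choice of $\theta_l$,
\[
\langle\psi,\psi\rangle=\langle\psi,\chi\rangle=\langle\chi,\chi\rangle=0.
\]
So the form vanishes on every pair of free sequences. Let $\psi^+$ equal $\psi$ for $i>l$ and zero elsewhere. Then \eqref{eq:moments} gives $\langle\psi^+,\psi\rangle=0$ and $\langle\psi^+,\chi\rangle=-\sigma$. Thus $\langle\psi^+,y\rangle=-\sigma\overline{y_l}$ for every free $y$.

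Let $\Gamma_j$ be row $j$ of $\Gamma$, restricted to $W$. Then $(\Gamma\Theta\overline\Gamma)_{ij}=\langle\Gamma_i,\Gamma_j\rangle$. For $j\notin W$ the sequence $\Gamma_j$ is free, which proves the first identity. The sequence $\Gamma_l+\psi^+$ is also free, because $b_l\psi_{l+1}=1$ cancels the unit source at $l$. Hence, for $j\notin W$,
\[
\langle\Gamma_l,\Gamma_j\rangle=-\langle\psi^+,\Gamma_j\rangle=\sigma\overline{\Gamma_{lj}}.\qedhere
\]
\end{proof}

\emph{Symmetric Cross-Spectral Blocks:}
We apply Lemma~\ref{lem:window} at every marked position $q$ and at its mirror image.

\begin{lemma}\label{lem:block}
Let $s=(1-z^{-1})/\Delta$ with $\Delta$ sufficiently large. There are a positive definite diagonal forcing spectrum $\Phi_w$ and nowhere vanishing filters $\kappa_i$, all rational in $z$ with real coefficients and without poles on the unit circle, with the following property. Let $\Phi=\Gamma\Phi_w\overline\Gamma$. In every cell $r\ge1$, the matrix
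\[
B_r=\big(\kappa_i\Phi_{ij}\big)_{i\in(p,q,q',p'),\ j\in O}
\]
is real and symmetric at all frequencies.
\end{lemma}
\begin{proof}
In each cell $r\ge1$ define the real-valued function
\begin{equation}\label{eq:eps}
\epsilon=\frac{M_{p2}M_{qN}-M_{p,N-1}M_{q1}}{M_{p,N-1}X_{q1}-M_{p2}X_{qN}}.
\end{equation}
At $s=0$ we have $X=\Gamma$. By \eqref{eq:balance} and mirror symmetry, the denominator there equals
\[
\frac{M_{p2}\Gamma_{q1}\Gamma_{qN}}{M_{q1}}
\Big(\frac{M_{q'1}}{\Gamma_{q'1}}-\frac{M_{q1}}{\Gamma_{q1}}\Big).
\]
This is positive by Lemma~\ref{lem:order}, applied to the chain with forcing spectrum $C$. That chain has state spectrum $M$, and the first column of its matrix $U$ is a positive multiple of the first column of $\Gamma$. Therefore $\epsilon\in\ring$, and $\epsilon$ vanishes at $s=0$ by \eqref{eq:balance}.

Let $\Theta_r$ be given by Lemma~\ref{lem:window} with $l=q$ and this $\epsilon$. Let $\Theta_r'$ be its mirror image, and put
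\[
\Phi_w=C+\sum_{r=1}^{k-1}(\Theta_r+\Theta_r').
\]
The windows are pairwise disjoint. They avoid $O$ and all positions $p,p'$. By Lemma~\ref{lem:window} and \eqref{eq:fd}, for $j\in O$,
\[
\Phi_{pj}=M_{pj},\qquad
\Phi_{qj}=M_{qj}+\sigma\overline{\Gamma_{qj}}=\frac{M_{qj}+\epsilon X_{qj}}{1-\nu\epsilon}.
\]
Choose
\[
\kappa_q=\kappa_{q'}=\frac{(1-\nu\epsilon)M_{p2}}{M_{q1}+\epsilon X_{q1}}
\]
in each cell $r\ge1$, and $\kappa_i=1$ at all other positions. Then $\kappa_q\Phi_{qj}$ is real for $j\in O$, and $\kappa_q\Phi_{q1}=M_{p2}$. Moreover, \eqref{eq:eps} gives $\kappa_q\Phi_{qN}=M_{p,N-1}$. Since $\Phi_{i'j'}=\Phi_{ij}$, the block has the form
\[
B_r=\begin{pmatrix}
\alpha_1&\alpha_2&\alpha_3&\alpha_4\\
\alpha_2&\beta_2&\beta_3&\alpha_3\\
\alpha_3&\beta_3&\beta_2&\alpha_2\\
\alpha_4&\alpha_3&\alpha_2&\alpha_1
\end{pmatrix}
\]
with real entries.

Only finitely many elements of $\ring$ were used. At $s=0$ we have $\Phi_w=C$ and $\kappa_i>0$. On the unit circle $\bar s=(1-z)/\Delta$ and $|s|\le2/\Delta$. So for large $\Delta$ all these functions are rational in $z$ without poles on the circle, $\Phi_w$ is positive definite, and no $\kappa_i$ vanishes.
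\end{proof}

For $|z|\ge1$ we have $\re s\ge0$, so $\Lambda$ has a positive definite Hermitian part. The discretized chain is therefore stable. It is positively coupled, being an instance of \eqref{eq:diffusive}.

\emph{Placement of the Nodes:}
We label the chain in $k$ ways by the method of differences \cite{Bose}. Let $\mathbb F$ be the field with $k$ elements, which has characteristic two. Let $\xi$ generate its multiplicative group, and set $V=\mathbb F\times\{1,\dots,16\}$. Give each position a name in $V$ as follows.
\begin{itemize}
\item Positions $1,\dots,8$ are named $(0,c)$, with $c$ running through $1,5,2,3,4,6,8,7$ in this order.
\item For $1\le r<k$ and $1\le c\le8$, position $8r+c$ is named $(\xi^r,c)$ if $c$ is odd and $(\xi^{r+2},c)$ if $c$ is even.
\item The mirror image of the position named $(g,c)$ is named $(g,17-c)$.
\end{itemize}
Every element of $V$ is used once. For $j\in\mathbb F$, model $j$ puts node $(g+j,c)$ at the position named $(g,c)$. Call the resulting chain $\tree_j$.

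\begin{proposition}\label{prop:disjoint}
The chains $\tree_j$ are pairwise edge-disjoint.
\end{proposition}
\begin{proof}
Give an edge between $(g,c)$ and $(\tilde g,\tilde c)$ the signature $(\{c,\tilde c\},g+\tilde g)$. Translation by $j$ preserves signatures. The left half of $\tree_0$ has the following edges.
\begin{itemize}
\item Inside cell $0$: seven different pairs $\{c,\tilde c\}$, all with sum zero.
\item Inside cell $r\ge1$: the pairs $\{c,c+1\}$, with sum $(1+\xi)^2\xi^r$.
\item Between cells $0$ and $1$: the pair $\{1,7\}$.
\item Between cells $r\ge1$ and $r+1$: the pair $\{1,8\}$, with sum $(1+\xi)\xi^{r+1}$.
\end{itemize}
Since $1+\xi\ne0$, these signatures are all different. The right half repeats the list with $17-c$ in place of $c$, and the middle edge alone has the pair $\{8,9\}$. So no signature occurs twice in $\tree_0$.

An edge common to $\tree_i$ and $\tree_j$ is thus the translate of a single edge of $\tree_0$ by both $i$ and $j$. Its endpoints have different second coordinates, which forces $i=j$.
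\end{proof}

Define the ordered quadruples
\[
O_j=\big((j,1),(j,5),(j,12),(j,16)\big).
\]
In model $j$, the quadruple $O_j$ occupies the positions $O$. We let $Y_j=V\setminus O_j$ be the corrupt set. Together with Proposition~\ref{prop:disjoint}, this gives properties 2 and 3. For $i\ne j$, the quadruple $O_i$ occupies the positions $(p,q,q',p')$ of the cell $r$ with $\xi^r=i+j$. This cell is unchanged when $i$ and $j$ are exchanged.

\emph{A Common Law for the Data:}
Let $\Phi^{(j)}$ and $\kappa^{(j)}$ be the spectrum and filters of Lemma~\ref{lem:block}, indexed by nodes as in model $j$. Define a Hermitian matrix $\Xi$ by
\[
\Xi_{la}=\kappa^{(j)}_l\Phi^{(j)}_{la}\qquad(j\in\mathbb F,\ a\in O_j,\ l\notin O_j),
\]
completing it by conjugate symmetry and by zeros elsewhere. Only the blocks $\Xi[O_i,O_j]$ with $i\ne j$ are specified twice. Model $j$ prescribes $B_r$ for such a block, and model $i$ prescribes $B_r^*$ with the same $r$. The two agree by Lemma~\ref{lem:block}.

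Let $\Xi_0$ be block diagonal, with the block $\Phi[O,O]$ on each $O_j$ and the identity on the remaining nodes. It is positive definite, uniformly in $\omega$. For $\lambda>0$ set
\[
\Phi_u=\Xi_0+\lambda\Xi.
\]
Let $H^{(j)}$ have the diagonal entries $1$ on $O_j$ and $\lambda\kappa_l^{(j)}$ at $l\in Y_j$, and put
\[
D^{(j)}=\Phi_u-H^{(j)}\Phi^{(j)}\big(H^{(j)}\big)^*.
\]
By construction, the rows and columns of $D^{(j)}$ indexed by $O_j$ vanish. The remaining block is $\Xi_0[Y_j,Y_j]+O(\lambda)$, uniformly in $\omega$. Fix $\lambda$ so small that this block is positive definite for all $j$ and $\omega$.

The matrix $D^{(j)}$ is then positive semidefinite and rational with real coefficients. It is therefore the PSD of a real stationary Gaussian process $v^{(j)}$ that vanishes on $O_j$. Drive model $j$ by Gaussian forcing with the spectrum of Lemma~\ref{lem:block}, take $v^{(j)}$ independent of that forcing, and let $u=H^{(j)}x+v^{(j)}$. This is a correlated corruption on $Y_j$ with property 1. For every $j$, the process $u$ is zero-mean, stationary and Gaussian with the same PSD $\Phi_u$. Property 4 follows, and Theorem~\ref{thm:lower} is proved. \hfill$\blacksquare$

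\end{document}
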